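\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sm}{\mathsf m}
\newcommand{\sM}{\mathsf M}
\newcommand{\sU}{\mathsf U}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\title[Bilinear diffusion with memory]{On the closure of the solution operators of a bilinear diffusion equation with memory}
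\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider diffusion driven by $(-\Delta)^s$ in a bounded domain $\Omega$, with a bounded memory kernel $\kappa$ and a bilinear control of unrestricted size supported in an open set $\omega$. Either $0<s<1$, or $s=1$, the dimension is at least two and $\omega$ is connected. We prove that open-loop bilinear controls approximate every bounded causal linear feedback on $\omega$, in the operator norm of the solution map, if and only if the positive part of $\kappa$ is nontrivial over $\omega$ in every time interval. Here sources are measured on $\omega$ in $L^p$ with $p>2$; for $p=2$ the approximation fails. If $s<1$ and $|\Omega\setminus\omega|>0$, the same condition holds exactly when the responses of the equation outside $\omega$ are dense among all compact causal operators. If $s<1$ and the positive part of $\kappa$ is merely nontrivial over $\omega$, the time-$T$ propagators are norm dense in the compact operators on $L^2(\Omega)$.
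\end{abstract}
\maketitle

\section{Introduction}
Fix a bounded domain $\Omega\subset\R^N$, a non-empty open set $\omega\subset\Omega$ and a time $T>0$, and write $Q=(0,T)\times\Omega$, $\omega_T=(0,T)\times\omega$. This paper concerns the bilinear control system
\begin{equation}\label{state}
\begin{cases}
y_t+(-\Delta)^sy+\int_0^t\kappa(t,\tau,x)y(\tau,x)\,d\tau=vy\chi_\omega+f&\text{in }Q,\\
y=0&\text{in }(0,T)\times(\R^N\setminus\Omega),\\
y(0,\cdot)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Gasimov and Mahmudov \cite{GM}, following the memory-free study \cite{KMW}, discuss existence and optimality conditions for the minimization of
\begin{equation}\label{cost}
J(v)=\tfrac12\|y(T)-y^d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|v\|^2_{L^2(\omega_T)}\quad\text{over}\quad U=\{v:\ m\le v\le M\},
\end{equation}
when $0<s<1$ and $\kappa\ge0$. Behind this problem lies the question of what a bilinear control can achieve once its size is no longer restricted. We treat this question for all data at once, through the closure of the set of solution operators $(y_0,f)\mapsto(y(T),y)$.

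\medskip
\textbf{Assumption:} $\kappa\in L^\infty((0,T)^2\times\Omega)$, of arbitrary sign. Either $0<s<1$ and $N\ge1$, or $s=1$, $N\ge2$ and $\omega$ is connected.
\medskip

This assumption is in force throughout, and only the values of $\kappa$ for $\tau<t$ matter. We call a non-empty open interval $I\subset(0,T)$ \emph{absorbing} if $\kappa>0$ on a subset of positive measure of $\{(t,\tau,x)\in I\times I\times\omega:\tau<t\}$. For a positive constant kernel, however small, every interval is absorbing. We obtain three results.

\textbf{(A)} \emph{If every interval is absorbing, open-loop potentials reproduce any causal linear feedback.} Let $B$ be a bounded causal operator on $L^2(\omega_T)$, and let $y_B$ solve \eqref{state} with $By$ in place of $vy\chi_\omega$. For $p>2$ and $\eps>0$ there is one $v\in C_c^\infty(\omega_T)$ whose solution $y_v$ satisfies, for all data,
\[
\|y_v(T)-y_B(T)\|_{L^2(\Omega)}+\|y_v-y_B\|_{L^2(Q)}\le\eps\big(\|y_0\|_{L^2(\Omega)}+\|f\|_{L^2(Q)}+\|f\|_{L^p(\omega_T)}\big).
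\]
The closure of the solution operators is then an explicit affine space. The condition on $\kappa$ is necessary, and $p=2$ is impossible (Theorem~\ref{main}).

\textbf{(B)} \emph{Let $s<1$ and $|\Omega\setminus\omega|>0$.} Keep the initial and final states on all of $\Omega$, but apply sources and observe the trajectory only outside $\omega$. The resulting operators are norm dense in the space of all compact causal operators if and only if every interval is absorbing (Theorem~\ref{main}).

\textbf{(C)} \emph{Let $(0,T)$ be absorbing, and suppose that $s<1$, or $\omega=\Omega$, or $\kappa$ is constant.} Then the propagators $y_0\mapsto y(T)$ are norm dense in the compact operators on $L^2(\Omega)$. If instead $\kappa\le0$ and $\omega=\Omega$, their closure is the set of positivity preserving compact operators (Theorem~\ref{prop}).

\medskip
Exact controllability of bilinear systems meets the compactness obstruction of \cite{BMS}. Approximate controllability of parabolic equations by bilinear controls is studied in \cite{Kh,CFK,DPU}. Those results steer one initial state at a time, under sign conditions dictated by the maximum principle. For equations with memory and additive controls, see \cite{HP,ZG} and the survey \cite{CCEM}. We know of no earlier description of the closure of the solution operators, or of the propagators, of a bilinear parabolic equation.

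The results closest in spirit are the closure theorems of Camar-Eddine and Seppecher for stationary diffusion and elasticity \cite{CS1,CS2}, and Tartar's observation that homogenization creates memory \cite{Ta}. Statement (B) is an operator-valued counterpart of the fractional Runge property \cite{DSV,GSU,RS}, whose duality proof we use. The power of memoryless time-varying gains is the theme of Brockett's finite-dimensional problem \cite{Br}, and the affine space in (A) is the Youla parametrization \cite{YJB}. We also borrow conjugation by large multipliers from \cite{DN,DPU}. For $s=1$ we use three further known ideas: oscillating potentials create drifts \cite{Ga}, bilinear controls can generate diffeomorphisms \cite{BP}, and diffeomorphisms approximate doubly stochastic operators \cite{BG}.

Section~2 contains the functional setting. Section~3 is organized as follows.
\begin{itemize}
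\item \textbf{Subsections 3.1} and \textbf{3.2} produce nonnegative jump kernels from oscillating potentials, for $s<1$ and $s=1$ respectively.
\item \textbf{Subsection 3.3} uses these kernels to attach to the diffusion one extra mode, concentrated near a point.
\item \textbf{Subsection 3.4} stores a measurement in this mode, reverses its sign by the memory term, and releases it later.
\item \textbf{Subsection 3.5} proves (A), (B) and (C), and returns to \eqref{cost}.
\end{itemize}

\section{Preliminaries}
\subsection{Mathematical background}
Functions are real and are extended by zero outside their domains. A bounded function is identified with its multiplication operator. We write $H=L^2(\Omega)$, $(\cdot,\cdot)$ for $L^2$ inner products, and $(\varphi\otimes\psi)w=(w,\psi)\varphi$. The letter $c$ denotes constants.

For $s<1$ let $\V=\{w\in H^s(\R^N):w=0\text{ a.e. outside }\Omega\}$, let $\nu(x)=C_{N,s}|x|^{-N-2s}$ be the kernel of $(-\Delta)^s$, and put
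\[
\cM(w,\phi)=\frac12\iint_{\R^{2N}}\nu(x-\xi)(w(x)-w(\xi))(\phi(x)-\phi(\xi))\,dx\,d\xi .
\]
For $s=1$ let $\V=H^1_0(\Omega)$ and $\cM(w,\phi)=(\nabla w,\nabla\phi)$. In both cases $\cM$ is the inner product of $\V$, and $\V\hookrightarrow H$ is compact. We write $A$ for the associated operator $\V\to\V^*$ and for its positive definite self-adjoint realization in $H$. The semigroup $e^{-tA}$ preserves positivity. Set
\[
\mathcal V=L^2(0,T;\V),\qquad W=\{w\in\mathcal V:w_t\in\mathcal V^*\}\hookrightarrow C([0,T];H).
\]
The problem $y_t+Ay=f$, $y(0)=y_0$ is well posed in $W$ for $(y_0,f)\in H\times\mathcal V^*$; see \cite{Li}. We shall need the following unique continuation property.

\begin{proposition}[{\cite[Theorem 1.2]{GSU}}]\label{ucp}
Let $0<s<1$ and $u\in H^s(\R^N)$. If $u$ and $(-\Delta)^su$ both vanish in a non-empty open set, then $u=0$.
\end{proposition}

\subsection{Solution operators}
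Let $\Y=H\times L^2(Q)$, and let $\E$ be the space with norm $\|w\|_\E^2=\int_0^T(\|w\|_H^2+t\|w\|_\V^2)\,dt$. A linear operator $C$ is \emph{causal} if, for every $t$, $w=0$ on $(0,t)$ implies $Cw=0$ on $(0,t)$. We write $\cS_C(y_0,f)=(y(T),y)$ for the solution operator of
\begin{equation}\label{gen}
y_t+Ay=Cy+f,\qquad y(0)=y_0 .
\end{equation}

\begin{lemma}\label{stab}
\textup{(i)} Let $C\in\cL(\E,L^2(Q))$ be causal. Then \eqref{gen} is well posed in $W$ for data in $H\times\mathcal V^*$, uniformly for bounded $\|C\|$. For $0<t\le T$, the map $(y_0,f)\mapsto(y(t),y)$ is compact from $\Y$ to $H\times\E$.

\textup{(ii)} Let $C_n$ be a bounded sequence of such operators with $C_nw\wto Cw$ in $L^2(Q)$ for all $w\in\E$, and let $Z_n\to0$ in $\cL(\mathcal V,\mathcal V^*)$. Then $\cS_{C_n+Z_n}$ is defined for large $n$ and tends to $\cS_C$ in $\cL(\Y)$.
\end{lemma}

\begin{proof}
(i) Let $w\in\mathcal V$ vanish on $(0,t_0)$, and let $z_t+Az=Cw$, $z(0)=0$. The energy inequality and causality give
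\[
\|z\|_{L^2(0,t_0+h;\V)}\le\|Cw\|_{L^1(t_0,t_0+h;H)}\le ch^{1/2}\|C\|\,\|w\|_{L^2(0,t_0+h;\V)} .
\]
Hence \eqref{gen} is solved by contraction on consecutive intervals whose length depends only on $\|C\|$. For compactness we may regard $Cy$ as a source and assume $C=0$. Expansion in eigenfunctions of $A$ shows that the eigenvalues above $\Lambda$ contribute an operator of norm $O(\Lambda^{-1/2})$. The finitely many remaining modes give a compact operator, by the Arzel\`a--Ascoli theorem.

(ii) By the uniform bound in (i) and a Neumann series we may assume $Z_n=0$. Take data $d_n$ in the unit ball of $\Y$, with solutions $y_n$. The sequence $C_ny_n$ is bounded in $L^2(Q)$. Along a subsequence, therefore, $d_n\wto d$, $y_n\wto y$ in $W$, and $(y_n(T),y_n)\to(y(T),y)$ in $H\times\E$. Then $C_ny_n\wto Cy$, so $\cS_{C_n}d_n\to\cS_Cd$. Also $\cS_Cd_n\to\cS_Cd$ by compactness. This proves convergence in norm.
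\end{proof}

We shall repeatedly estimate operator norms in this way, along weakly convergent data. For $2\le p\le\infty$ let
\[
\X_p=\{(y_0,f)\in\Y:\ f|_{\omega_T}\in L^p(\omega_T)\},
\]
with norm $\|(y_0,f)\|_\Y+\|f\|_{L^p(\omega_T)}$. For $B\in\cL(L^2(Q))$, define $\widehat B\in\cL(\Y)$ by $\widehat B(z,y)=(0,By)$.

\begin{lemma}\label{loop}
Let $C,C_n\in\cL(\E,L^2(Q))$ and $B\in\cL(L^2(Q))$ be causal. Then
\begin{equation}\label{res}
\cS_{C+B}-\cS_C=\cS_C\widehat B\cS_{C+B}=\cS_{C+B}\widehat B\cS_C .
\end{equation}
If $\widehat B\in\cL(\Y,\X_p)$ and $\cS_{C_n}\to\cS_C$ in $\cL(\X_p,\Y)$, then $\cS_{C_n+B}\to\cS_{C+B}$ in $\cL(\X_p,\Y)$. The sequence $C_n$ need not be bounded.
\end{lemma}

\begin{proof}
Treating $By$ as a source gives \eqref{res}. Thus $\Id-\cS_C\widehat B$ is invertible on $\Y$, with inverse $\Id+\cS_{C+B}\widehat B$, and $\cS_{C+B}=(\Id-\cS_C\widehat B)^{-1}\cS_C$. The last expression depends continuously on $\cS_C\in\cL(\X_p,\Y)$.
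\end{proof}

From now on we fix $2<p\le\infty$, with conjugate exponent $q<2$. Put
\[
(Ky)(t,x)=\int_0^t\kappa(t,\tau,x)y(\tau,x)\,d\tau,\qquad\cG_B=\cS_{B-K},
\]
so that $\cG_v$ is the solution operator of \eqref{state}.

\begin{definition}
Let $\mathfrak C$ be the closure of $\{\cG_v:v\in C_c^\infty(\omega_T)\}$ in $\cL(\X_p,\Y)$. A \emph{feedback} is a bounded causal operator on $L^2(\omega_T)$; it acts on $L^2(Q)$ by restriction and extension by zero. A feedback $B$ is \emph{realizable} if $\cG_{v_0+B}\in\mathfrak C$ for every $v_0\in L^\infty(\omega_T)$.
\end{definition}

By Lemma~\ref{stab}(ii), $\cG_v\in\mathfrak C$ for every $v\in L^\infty(\omega_T)$.

\begin{lemma}\label{rules}
\textup{(i)} The weak operator limit of a bounded sequence of realizable feedbacks is realizable.

\textup{(ii)} If $B_1,B_2$ are realizable and $B_2$ is bounded from $L^2(\omega_T)$ to $L^\infty(\omega_T)$, then $B_1+B_2$ is realizable.
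\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{stab}(ii). For (ii), let $\cG_{v_n}\to\cG_{v_0+B_1}$. The operators $\cG_{v_n+B_2}$ belong to $\mathfrak C$ and tend to $\cG_{v_0+B_1+B_2}$ by Lemma~\ref{loop}.
\end{proof}

\section{Main results}
\subsection{Nonnegative jump kernels: the fractional case}

\begin{proposition}\label{jump}
If $0\le\mathsf p\in L^\infty((0,T)\times\omega\times\omega)$, then the feedback $(Pw)(t,x)=\int_\omega\mathsf p(t,x,\xi)w(t,\xi)\,d\xi$ is realizable.
\end{proposition}

Set $\nu\equiv1$ when $s=1$. The kernel $\mathsf p$ is a bounded a.e.\ limit of nonnegative continuous kernels with compact support away from $\{x=\xi\}$. A partition of unity approximates each of these uniformly by finite sums
\begin{equation}\label{simple}
\sum_{j=1}^\ell\chi_{I_j}(t)\,a_j(x)\,\nu(x-\xi)\,b_j(\xi),
\end{equation}
where $I_j\Subset(0,T)$ is an open interval and $a_j,b_j\in C_c^\infty(\omega)$ are nonnegative with disjoint supports. By Lemma~\ref{rules}(i), we may assume that $\mathsf p$ has this form.

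\begin{proof}[Proof of Proposition~\ref{jump} for $s<1$]
Here $P=-\sum_j\chi_{I_j}a_jAb_j$.

\textbf{Step 1: A conjugation identity.} If $\zeta$ is smooth and constant outside a compact subset of $\omega$, then
\[
[A,\zeta]w(x)=w(x)(-\Delta)^s\zeta(x)-\int_{\R^N}\nu(x-\xi)(\zeta(x)-\zeta(\xi))(w(x)-w(\xi))\,d\xi .
\]
By the Cauchy--Schwarz inequality, $\|[A,\zeta]\|_{\cL(\V,H)}\le c\|\zeta\|_{C^2}$. By duality the same bound holds in $\cL(H,\V^*)$. For large $\lambda$ put
\[
\mu=\lambda^{2/q},\qquad\theta=\frac1{\lambda\mu},\qquad\sm_j=\frac{1+\lambda b_j}{1+\mu a_j}.
\]
Drop the index $j$, and write $r=(1+\mu a)^{-1}$, $r'=(1+\lambda b)^{-1}$. We have
\[
r'A(1+\lambda b)=A+\lambda r'[A,b],\qquad(1+\mu a)Ar=A-\mu[A,a]r .
\]
Since $ab=0$, $ar'=a$ and $br=b$, these identities yield
\[
\sm^{-1}A\sm-A=\lambda\mu\,aAb-\mu[A,a]r+\lambda r'\big([A,b]+bA(1-r)\big).
\]
The multipliers $r,r'$ are bounded by $1$. The operator $bA(1-r)$ is bounded on $H$ uniformly in $\mu$, because $1-r$ is supported in $\operatorname{supp}a$. Consequently
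\begin{equation}\label{conj}
\|\theta(\sm_j^{-1}A\sm_j-A)-a_jAb_j\|_{\cL(\V,\V^*)}\le c/\lambda .
\end{equation}

\textbf{Step 2: Oscillation in time.} Fix $\lambda$ with $\ell\theta<1$. The open sets
\[
\Theta_{j,n}=\{t\in I_j:\ (j-1)\theta<nt-\lfloor nt\rfloor<j\theta\},\qquad1\le j\le\ell,
\]
are disjoint, and $\chi_{\Theta_{j,n}}\to\theta\chi_{I_j}$ weakly-$*$. Choose $\sigma_{j,n}\in C_c^\infty(\Theta_{j,n};[0,1])$ equal to $1$ except on a subset of $\Theta_{j,n}$ of measure at most $1/n$. Given $v_0$, set
\[
\sM_n(t,x)=\prod_j\sm_j(x)^{\sigma_{j,n}(t)},\qquad v_n=v_0+\partial_t\log\sM_n\in L^\infty(\omega_T).
\]
Note that $\sM_n=1$ near $t=0$ and $t=T$. Let multipliers act on the second component of $\Y$. The substitution $y=\sM_nw$ gives
\[
\cG_{v_n}=\sM_n\cS_{C_n}\sM_n^{-1},\qquad C_n=v_0-\sM_n^{-1}[A,\sM_n]-\sM_n^{-1}K\sM_n .
\]
For each $x$, $\sM_n^{\pm1}(\cdot,x)$ converges weakly-$*$ to $\overline\sM_\pm(\cdot,x)$, where $\overline\sM_\pm=1+\theta\sum_j\chi_{I_j}(\sm_j^{\pm1}-1)$. By dominated convergence, $K\sM_nw\to K\overline\sM_+w$ strongly in $L^2(Q)$. Lemma~\ref{stab}(ii) now gives $\cS_{C_n}\to\cS_{C^\lambda}$ in $\cL(\Y)$, where
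\[
C^\lambda=v_0-\sum_j\chi_{I_j}\theta(\sm_j^{-1}A\sm_j-A)-\overline\sM_-K\overline\sM_+ .
\]
Since $|\overline\sM_\pm-1|\le c/\lambda$, estimate \eqref{conj} and the same lemma show that $\cS_{C^\lambda}\to\cG_{v_0+P}$ in $\cL(\Y)$ as $\lambda\to\infty$.

\textbf{Step 3: Removing the multipliers.} Keep $\lambda$ fixed, and let $d_n=(y_0^n,f_n)$ lie in the unit ball of $\X_p$. Along a subsequence, $d_n\wto d$ in $\Y$ and $(\sM_n^{-1}-1)f_n\wto g$ in $L^2(Q)$. The functions $\sM_n^{-1}-1$ and $\sM_n-1$ are supported in $\bigcup_j\Theta_{j,n}\times\omega$, and are bounded by $c\mu$ and $c\lambda$ respectively. Hence, for $\phi\in L^2(Q)$,
\begin{align*}
|(g,\phi)|\le\limsup_n\|(\sM_n^{-1}-1)\phi\|_{L^q}&\le c\mu\theta^{1/q}\|\phi\|_{L^2},\\
\limsup_n\|(\sM_n-1)\phi\|_{L^2}&\le c\lambda\theta^{1/2}\|\phi\|_{L^2}.
\end{align*}
Moreover $\cS_{C_n}\sM_n^{-1}d_n\to\cS_{C^\lambda}(d+(0,g))$ strongly. Since $\mu^q\theta=\lambda^2\theta=\lambda/\mu$, we obtain
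\[
\limsup_n\|\cG_{v_n}-\cS_{C^\lambda}\|_{\cL(\X_p,\Y)}\le c(\lambda/\mu)^{1/2},
\]
with $c$ independent of large $\lambda$. The right side tends to zero as $\lambda\to\infty$, because $q<2$.
\end{proof}

\subsection{Nonnegative jump kernels: the classical case}
The Laplacian has no jumps that could be amplified, so we create them by transport.

\begin{proof}[Proof of Proposition~\ref{jump} for $s=1$]
Let $\mathfrak D$ be the closure of $\{\cS_v:v\in L^\infty(\omega_T)\}$ in $\cL(\Y)$. It suffices to prove $\cS_P\in\mathfrak D$, since Lemma~\ref{loop} with exponent $2$ allows us to add $v_0-K$ afterwards. By Lemmas~\ref{stab} and~\ref{loop}, the class of feedbacks $B$ with $\cS_B\in\mathfrak D$ is closed under sums and bounded weak limits.

\textbf{Step 1: Drifts.} We claim that $\cS_{v_0-\mathbf b\cdot\nabla}\in\mathfrak D$ for all $\mathbf b\in C_c^\infty(\omega_T;\R^N)$ and $v_0\in L^\infty(\omega_T)$. By Lemma~\ref{loop} we may take $v_0=0$.

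Decompose $\mathbf b$ with nonnegative coefficients along the $2N$ signed coordinate vectors, multiply the terms by $2N$, and switch rapidly between them in time. After smoothing, this exhibits $\mathbf b$ as a bounded weak-$*$ limit of fields $\frac12\beta^2\mathbf e$ supported in a fixed compact subset of $\omega_T$. Here $\beta\in C_c^\infty(\omega_T)$, and $\mathbf e(t)$ is a piecewise constant unit vector such that $\beta$ vanishes near its jump times. By Lemma~\ref{stab}(ii) it suffices to treat one such field. For large $k$ put
\begin{gather*}
\phi=k\,x\cdot\mathbf e-k^2t,\qquad S=k^{-1/2}\beta\sin\phi,\qquad\Phi(t,x)=x+k^{-1}S\mathbf e,\\
\mathsf j=\det D_x\Phi,\qquad\sm=\mathsf j^{1/2}e^{-S/2},\qquad v_k=(\sm_t-\Delta\sm)/\sm\in C_c^\infty(\omega_T).
\end{gather*}
Each $\Phi(t,\cdot)$ is a diffeomorphism of $\Omega$, and $D_x\Phi\to\Id$, $\sm\to1$ uniformly. For $y=\sm z$ we have
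\[
y_t-\Delta y-v_ky=\sm\big(z_t+\nabla S\cdot\nabla z-\mathsf j^{-1}\operatorname{div}(\mathsf j\nabla z)\big).
\]
Define $(\mathsf W_kw)(t,x)=\sm(t,x)w(t,\Phi(t,x))$. For $y=\mathsf W_kw$, the equation $y_t-\Delta y=v_ky+f$ becomes
\[
w_t-\operatorname{div}(\mathsf A_k\nabla w)+\mathbf b_k\cdot\nabla w=\mathsf W_k^{-1}f,
\]
where $\mathsf A_k\circ\Phi=D_x\Phi\,(D_x\Phi)^{\mathsf T}$ and
\[
\mathbf b_k\circ\Phi=k^{-1}S_t\,\mathbf e+\nabla S+k^{-1}|\nabla S|^2\mathbf e=\beta^2\cos^2\!\phi\;\mathbf e+O(k^{-1/2}).
\]
As $\Phi-x=O(k^{-3/2})$, the same expansion holds for $\mathbf b_k$. Thus $\mathbf b_k\to\frac12\beta^2\mathbf e$ weakly-$*$ in $L^\infty$, and $\mathsf A_k\to\Id$ uniformly. By Lemma~\ref{stab}(ii), $\mathsf W_k^{-1}\cS_{v_k}\mathsf W_k$ converges in norm to the compact operator $\cS_{-\frac12\beta^2\mathbf e\cdot\nabla}$. The operators $\mathsf W_k$ and $(\mathsf W_k^{-1})^*$ tend strongly to $\Id$, so $\cS_{v_k}$ has the same limit.

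\textbf{Step 2: Impulses.} Let $\mathfrak U$ consist of the maps $z(0)\mapsto z(1)$ on $H$ associated with the equations
\[
z_\sigma+\mathbf b\cdot\nabla z=uz,\qquad\mathbf b,u\text{ smooth with compact support in }(0,1)\times\omega .
\]
This is a group. It contains the multiplications by $e^\zeta$, $\zeta\in C_c^\infty(\omega)$, and the compositions with the time-one flows of the fields $\mathbf b$. Let $\overline{\mathfrak U}$ be the smallest class that contains $\mathfrak U$ and is closed under weak operator limits of sequences. It is invariant under conjugation by $\mathfrak U$.

Fix $0<t_1<\dots<t_n<T$. Let $\cS[\sU]$ be the solution operator of $y_t+Ay=f$ with the jumps $y(t_i+)=\sU y(t_i-)$. We claim that
\begin{equation}\label{imp}
\cS[\sU]\in\mathfrak D\qquad\text{for every }\sU\in\overline{\mathfrak U}.
\end{equation}
Suppose first that $\sU_k\to\sU$ weakly, and take weakly convergent data. By Lemma~\ref{stab}(i) the states at $t_1-$ converge strongly. Hence the states at $t_1+$ converge weakly, those at $t_2-$ converge strongly, and so on. It follows that $\cS[\sU_k]\to\cS[\sU]$ in norm.

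It remains to treat $\sU\in\mathfrak U$. On each window $(t_i,t_i+\delta)$ use the drift and potential $\delta^{-1}(\mathbf b,u)((t-t_i)/\delta,x)$. The resulting solution operator lies in $\mathfrak D$ by Step~1. The energy inequality involves only $u+\frac12\operatorname{div}\mathbf b$, so it bounds the solutions in $C([0,T];H)$ uniformly in $\delta$. The $L^2$ norm of the solution in the windows, and the effect of the source there, are therefore $O(\delta^{1/2})$.

The propagator across a window is that of $z_\sigma+\mathbf b\cdot\nabla z=uz+\delta\Delta z$. It tends strongly to $\sU$: for data in $C_c^\infty(\Omega)$, the solution with $\delta=0$ is smooth, has compact support, and satisfies this equation up to $O(\delta)$. Induction over the windows, as above, gives norm convergence to $\cS[\sU]$. This proves \eqref{imp}.

\textbf{Step 3: Copying from one place to another.} Write $P_{a,\mathbf h}w(x)=a(x)w(x-\mathbf h)$. Let $x_1\ne x_2$ be points of $\omega$ and $\mathbf h=x_2-x_1$. We show that $\Id+P_{a,\mathbf h}\in\overline{\mathfrak U}$ for every smooth $a\ge0$ supported sufficiently close to $x_2$.

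Choose coordinates in which $\mathbb B=\{|x|<2r\}\Subset\omega$. Let $O_\vartheta$ be the rotation by $\vartheta$ in the first two coordinates, and let $0<\theta<1$. Choose $\vartheta_k\in C_c^\infty(0,2r)$ with values in $\{0,\pi\}$ outside a set of measure $1/k$, such that $\chi_{\{\vartheta_k=\pi\}}\to\theta$ weakly-$*$ on $(0,2r)$. The maps $x\mapsto O_{\vartheta_k(|x|)}x$ are volume preserving time-one flows. The corresponding composition operators converge weakly to
\[
w\mapsto w+\theta\chi_{\mathbb B}(w\circ O_\pi-w),
\]
which therefore belongs to $\overline{\mathfrak U}$.

Put $x_*=(r,0,\dots,0)$. As $N\ge2$ and $\omega$ is connected, a smooth path of pairs of distinct points of $\omega$ joins $(x_1,x_2)$ to $(x_*,-x_*)$. Move two small balls rigidly along this path, rotating the second one, and cut off the velocity fields. This gives a time-one flow $\Psi$ with
\[
\Psi(x)=x_*+x-x_1\ \text{ near }x_1,\qquad\Psi(x)=-x_*+O_\pi(x-x_2)\ \text{ near }x_2 .
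\]
Conjugating, we get $\Id+\theta(F-\chi)\in\overline{\mathfrak U}$, where $\chi=\chi_{\mathbb B}\circ\Psi$ and $Fw=\chi\cdot(w\circ\Psi^{-1}\circ O_\pi\circ\Psi)$. Near $x_2$ we have $Fw(x)=w(x-\mathbf h)$.

Take $0\le b\in C_c^\infty(\omega)$ equal to $1$ on $\operatorname{supp}a-\mathbf h$, with support disjoint from that of $a$. Choose $\theta=\lambda^{-2}$ and $\sm=(1+\lambda b)/(1+\lambda a)$. Since $\sm/\lambda\to b$ and $\sm^{-1}/\lambda\to a$ uniformly as $\lambda\to\infty$,
\[
\sm^{-1}\big(\Id+\theta(F-\chi)\big)\sm\longrightarrow\Id+aFb=\Id+P_{a,\mathbf h}.
\]

\textbf{Step 4: From impulses to feedbacks.} Let $\mathsf P=P_{a,\mathbf h}$ be as in Step~3. It is bounded on $\V$, $H$ and $\V^*$, and $\mathsf P^2=0$. Divide $I\Subset(0,T)$ by points $t_0<\dots<t_n$ into intervals of length $\delta$, and apply the impulse $\Id+\delta\mathsf P$ at $t_1,\dots,t_n$. Let $\sigma(t)=t-t_{i-1}$ on $(t_{i-1},t_i)$, and $\sigma=0$ outside $I$. Then $w=(\Id+\sigma\mathsf P)y$ has no jumps and solves
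\[
w_t+(\Id+\sigma\mathsf P)A(\Id-\sigma\mathsf P)w=\chi_I\mathsf Pw+(\Id+\sigma\mathsf P)f .
\]
As $|\sigma|\le\delta$, \eqref{imp} and Lemma~\ref{stab}(ii) give $\cS_{\chi_IP_{a,\mathbf h}}\in\mathfrak D$. By a partition of unity, this holds for all $\mathbf h\ne0$ and all $0\le a\in C_c^\infty(\omega\cap(\omega+\mathbf h))$. Finally, each term of \eqref{simple} is the kernel of
\[
\int_{\R^N}\chi_{I_j}P_{a_jb_j(\cdot-\mathbf h),\,\mathbf h}\,d\mathbf h,
\]
which is a bounded strong limit of Riemann sums. Thus $\cS_P\in\mathfrak D$.
\end{proof}

\subsection{A hidden mode}
Fix $x_0\in\omega$. Let $\mathbb B_r$ be the ball of radius $r$ about $x_0$, and put $e_\eps=|\mathbb B_\eps|^{-1/2}\chi_{\mathbb B_\eps}$. Then $\|e_\eps\|_H=1$, while $e_\eps\wto0$ in $H$ and $\|e_\eps\|_{L^q}\to0$.

\begin{lemma}\label{mode}
Let $\lambda>0$. For small $\eps$ there are $V_\eps\in L^\infty(\omega)$ and an integral operator $P_\eps$, with a bounded symmetric nonnegative kernel on $\omega\times\omega$, such that $A_\eps=A+V_\eps-P_\eps$ is positive definite and, for every $t>0$,
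\[
\delta_\eps(t):=\|e^{-tA_\eps}-e^{-tA}-e^{-\lambda t}e_\eps\otimes e_\eps\|_{\cL(H)}\to0\qquad\text{as }\eps\to0 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Reduction to inverses.} Let $\cZ$ be the set of inverses of the positive definite operators $A+V-P$ of the stated type. Define
\[
\cZ_*=\{R\in\cL(H):\ \operatorname{dist}(R+\lambda^{-1}e_\eps\otimes e_\eps,\cZ)\to0\text{ as }\eps\to0\}.
\]
This set is norm closed, and it suffices to prove $A^{-1}\in\cZ_*$. Indeed, since $A^{-1}e_\eps\to0$, we then have $A_\eps^{-j}-A^{-j}-\lambda^{-j}e_\eps\otimes e_\eps\to0$ for every $j\ge1$. The lemma follows by approximating $z\mapsto e^{-t/z}$ uniformly, on a bounded interval $[0,c]$, by polynomials without constant term.

If $R\in\cZ$ and $0\le\phi\in L^\infty(\omega)$, then $R+R\phi\otimes R\phi\in\cZ$, because
\[
R+R\phi\otimes R\phi=\Big(R^{-1}-\frac{\phi\otimes\phi}{1+(R\phi,\phi)}\Big)^{-1}.
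\]
Since $(e_\eps,\phi)\to0$, the same \emph{rank-one rule} holds in $\cZ_*$.

\textbf{Step 2: A mode inside a hole.} For $\mathbb B_r\Subset\omega$, let $\V_r=\{w\in\V:w=0\text{ in }\mathbb B_r\}$. Let $\Pi_r$ be the orthogonal projection of $\V$ onto $\V_r$, and $R_r=\Pi_rA^{-1}$. The operators $R_{r,\Lambda}=(A+\Lambda\chi_{\mathbb B_r})^{-1}\in\cZ$ tend to $R_r$ in $\cL(H)$ as $\Lambda\to\infty$. To see this, let $f_\Lambda\wto f$ in $H$. The functions $R_{r,\Lambda}f_\Lambda$ are bounded in $\V$, and each weak limit lies in $\V_r$ and satisfies the variational equation of $R_rf$. The convergence is strong in $H$ by compactness.

Choose $0\le\tilde e_\eps\in C_c^\infty(\mathbb B_\eps)$ with $\|\tilde e_\eps-e_\eps\|_H\le\eps<r/2$. As $\Lambda\to\infty$,
\[
R_{r,\Lambda}(\Lambda\tilde e_\eps)=\tilde e_\eps-R_{r,\Lambda}A\tilde e_\eps\to\tilde e_\eps-R_rA\tilde e_\eps .
\]
The operator $R_r$ ignores the values of its argument in $\mathbb B_r$. Outside $\mathbb B_r$ we have $|A\tilde e_\eps|\le c_r\|\tilde e_\eps\|_{L^1}$, which tends to zero with $\eps$. The rank-one rule with $\phi=\lambda^{-1/2}\Lambda\tilde e_\eps$ therefore gives $R_r\in\cZ_*$.

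\textbf{Step 3: Shrinking the hole.} Let $\V_0$ be the closure of $\bigcup_r\V_r$, with projection $\Pi_0$. As $A^{-1}:H\to\V$ is compact, $R_r\to R_0:=\Pi_0A^{-1}$ in norm. Hence $R_0\in\cZ_*$.

Fix $\zeta\in C_c^\infty(\omega)$ equal to $1$ near $x_0$. If $g\in\V$ is orthogonal to $\V_0$, then $\phi\mapsto\cM(g,\zeta\phi)$ is an element of $H^{-s}(\R^N)$ supported at $x_0$, and it agrees with $\cM(g,\cdot)$ on $\V$. It is a finite combination of derivatives of the Dirac mass. By the Fourier transform, it vanishes if $N\ge2s$, and is a multiple of the Dirac mass if $N=1<2s$. In the first case $R_0=A^{-1}$ and we are done.

\textbf{Step 4: The case $N=1$, $1/2<s<1$.} Now $\V_0=\{w\in\V:w(x_0)=0\}$. Define $g\in\V$ by $\cM(g,\phi)=\phi(x_0)$ for $\phi\in\V$. Then $g(x_0)>0$ and
\[
A^{-1}=R_0+g(x_0)^{-1}g\otimes g .
\]
Let $u_n$ minimize $\cM(u,u)+n\|u\|^2_{L^2(\omega)}$ over $u\in\V$ with $u(x_0)=g(x_0)$. Truncation shows that $0\le u_n\le g(x_0)$. The Euler equation is
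\[
\cM(u_n,\phi)+n(\chi_\omega u_n,\phi)=0\qquad(\phi\in\V_0),
\]
so $g-u_n=R_0(n\chi_\omega u_n)$. By the rank-one rule, it remains to show that $u_n\to0$ in $H$.

There are competitors of arbitrarily small $L^2$ norm, so $u_n\to0$ in $L^2(\omega)$. The Euler equation gives $\cM(u_n,(1-\zeta)^2u_n)\le0$. Therefore
\[
\|(1-\zeta)u_n\|_\V^2\le\frac12\iint\nu(x-\xi)u_n(x)u_n(\xi)(\zeta(x)-\zeta(\xi))^2\,dx\,d\xi\le c\|u_n\|_{L^1(\omega)}\to0,
\]
which completes the proof.
\end{proof}

\subsection{Volterra kernels of both signs}
Almost every $x_0\in\omega$ is a Lebesgue point of the map $x\mapsto\kappa(\cdot,\cdot,x)\in L^2((0,T)^2)$. For such a point put $k=\kappa(\cdot,\cdot,x_0)$. Given $\gamma\in L^\infty(0,T)$, define $\rho=\rho_{x_0,\gamma}$ by
\[
\partial_t\rho(t,\tau)+\int_\tau^tk(t,\sigma)\rho(\sigma,\tau)\,d\sigma=\gamma(t)\rho(t,\tau),\qquad\rho(\tau,\tau)=1 .
\]
Picard iteration shows that $\rho$ is continuous on $\{0\le\tau\le t\le T\}$. By Fubini's theorem, $a(t)=\int_0^t\rho(t,\tau)h(\tau)\,d\tau$ is the solution of
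\begin{equation}\label{scalar}
a'(t)+\int_0^tk(t,\tau)a(\tau)\,d\tau=\gamma(t)a(t)+h(t),\qquad a(0)=0 .
\end{equation}

\begin{lemma}\label{sign}
Let $0<t_1<t_2<T$. There are $x_0,\gamma$ with $\rho(t_2,t_1)>0$. If $(t_1,t_2)$ is absorbing, there are also $x_0,\gamma$ with $\rho(t_2,t_1)<0$.
\end{lemma}

\begin{proof}
The choice $\gamma(t)=\int_{t_1}^tk(t,\sigma)\,d\sigma$ for $t>t_1$ gives $\rho(\cdot,t_1)=1$.

Suppose that $(t_1,t_2)$ is absorbing. By Fubini's theorem we can choose $x_0$ so that $k>0$ on a subset of positive measure of $\{t_1<\tau<t<t_2\}$. Then $k$ has positive integral over some closed rectangle $I'\times I$ in this triangle. Let $t_*\in I'$ be a Lebesgue point of $F(t)=\int_Ik(t,\tau)\,d\tau$ with $F(t_*)>0$. The solution of
\[
u'(t)=-F(t)-\int_{t_*}^tk(t,\tau)u(\tau)\,d\tau,\qquad u(t_*)=0,
\]
equals $-F(t_*)(t-t_*)+o(t-t_*)$. Hence $u(t_{**})<0$ for some $t_{**}\in(t_*,t_2)$.

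Choose positive Lipschitz functions $a_n$ on $[t_1,t_*]$ with $a_n(t_1)=1$, $a_n(t_*)\to0$ and $a_n\to\chi_I$ in $L^1$. Continue them to $[t_*,t_{**}]$ by $a_n'=-\int_{t_1}^tka_n\,d\tau$. On this interval $a_n\to u$ uniformly. Fix $n$ with $a_n(t_{**})<0$, and continue $a_n$ as a constant up to $t_2$. Define
\[
\gamma=\frac{a_n'+\int_{t_1}^tka_n\,d\tau}{a_n}\quad\text{on }(t_1,t_*)\cup(t_{**},t_2),\qquad\gamma=0\quad\text{elsewhere}.
\]
Then $\gamma$ is bounded and $\rho(t_2,t_1)=a_n(t_2)<0$.
\end{proof}

\begin{proposition}\label{wire}
Let $\rho=\rho_{x_0,\gamma}$. Let $\varphi,\psi\in L^\infty(\omega_T)$ be nonnegative, with $\psi=0$ for $t<t_0$, where $0<t_0<T$. Then the feedback
\[
(Bw)(t)=\varphi(t)\int_0^t\rho(t,\tau)\,(w(\tau),\psi(\tau))\,d\tau
\]
is realizable.
\end{proposition}

\begin{proof}
\textbf{Step 1: The approximating system.} Fix $v_0$, a small $\eta>0$, and $\lambda>\|\gamma\|_\infty+\|v_0\|_\infty$. Take $A_\eps$ from Lemma~\ref{mode}, and put $\gamma_\eps(t)=\lambda+\gamma(t)-(v_0(t)e_\eps,e_\eps)\ge0$. Let $N_\eps=B_\eps=0$ for $t<t_0$. For $t>t_0$ let
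\[
N_\eps y=\gamma_\eps(y,e_\eps)e_\eps+\eta(y,\psi)e_\eps+\eta^{-1}(y,e_\eps)\varphi,\qquad B_\eps=-V_\eps+P_\eps+N_\eps,
\]
with inner products taken in $H$ at time $t$. The operator $B_\eps$ is a bounded potential plus a bounded nonnegative jump kernel. Hence $\cG_{v_0+B_\eps}\in\mathfrak C$ by Proposition~\ref{jump}. It suffices to prove that
\begin{equation}\label{eta}
\limsup_{\eps\to0}\|\cG_{v_0+B_\eps}-\cG_{v_0+B}\|_{\cL(\X_p,\Y)}\le c\eta,
\end{equation}
with $c$ independent of $\eta$.

\textbf{Step 2: Splitting the solution.} Let $\eps\to0$ along a sequence. Let $d_\eps=(y_0^\eps,f_\eps)$ lie in the unit ball of $\X_p$, with solutions $y_\eps$, and put
\[
g_\eps=f_\eps+(v_0-K+N_\eps)y_\eps .
\]
Thus $\partial_ty_\eps+Ay_\eps=g_\eps$ before $t_0$, and $\partial_ty_\eps+A_\eps y_\eps=g_\eps$ afterwards. Both semigroups are contractive, and $N_\eps$ is bounded on $H$ uniformly in $\eps$ and $t$. By Gronwall's lemma, $y_\eps$ is bounded in $C([0,T];H)$ and $g_\eps$ in $L^2(Q)$.

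Let $w_\eps$ solve $\partial_tw_\eps+Aw_\eps=g_\eps$ on $(0,T)$ with $w_\eps(0)=y_0^\eps$. Let $a_\eps=0$ on $[0,t_0]$, and $a_\eps'+\lambda a_\eps=(g_\eps,e_\eps)$ afterwards. By Lemma~\ref{stab}(i) and the Arzel\`a--Ascoli theorem, we may assume that $d_\eps\wto d=(y_0,f)$, that $a_\eps\to a$ uniformly, and that $w_\eps\to w$ weakly in $W$, strongly in $L^2(Q)$, and strongly in $H$ at the times $t_0$ and $T$. As $y_\eps(t_0)=w_\eps(t_0)$, we have $(y_\eps(t_0),e_\eps)\to0$. For $t>t_0$, Duhamel's formula gives
\[
\|y_\eps(t)-w_\eps(t)-a_\eps(t)e_\eps\|_H\le c_\eta\big(\delta_\eps(t-t_0)+\|\delta_\eps\|_{L^2(0,T)}\big)+|(y_\eps(t_0),e_\eps)| .
\]
Since $\delta_\eps\le3$ and $\delta_\eps\to0$ pointwise,
\begin{equation}\label{split}
y_\eps=w+ae_\eps+o(1)\qquad\text{in }L^2(Q),\text{ and in }H\text{ at }t=T .
\end{equation}

\textbf{Step 3: The limit equations.} By \eqref{split} and $e_\eps\wto0$, the following limits hold in $L^2(0,T)$:
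\begin{gather*}
(y_\eps,e_\eps)\to a,\qquad(y_\eps,\psi)\to(w,\psi),\qquad(v_0y_\eps,e_\eps)-(v_0e_\eps,e_\eps)(y_\eps,e_\eps)\to0,\\
(\varphi,e_\eps)\to0,\qquad(f_\eps,e_\eps)\to0,\qquad(Ky_\eps,e_\eps)\to\int_0^tk(t,\tau)a(\tau)\,d\tau .
\end{gather*}
The limit involving $f_\eps$ uses H\"older's inequality and $\|e_\eps\|_{L^q}\to0$. The last one uses the choice of $x_0$ as a Lebesgue point. Hence $a$ solves \eqref{scalar} with $h=\eta(w,\psi)$, so that $\eta^{-1}a\varphi=Bw$. Moreover
\[
g_\eps\wto f+(v_0-K)w+\eta^{-1}a\varphi\quad\text{in }L^2(Q).
\]
Therefore $(w(T),w)=\cG_{v_0+B}d$. In particular $w$ is bounded independently of $\eta$, and so $\|a\|_\infty\le c\eta$. Together with \eqref{split}, this proves \eqref{eta}.
\end{proof}

\begin{theorem}\label{volterra}
Let $b(t,x,\tau,\xi)$ be bounded and measurable on $\omega_T\times\omega_T$. Suppose that $b\ge0$ whenever $\tau<t$ and $(\tau,t)$ is not absorbing. Then the feedback
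\[
(Bw)(t,x)=\int_0^t\!\!\int_\omega b(t,x,\tau,\xi)w(\tau,\xi)\,d\xi\,d\tau
\]
is realizable.
\end{theorem}

\begin{proof}
By Lemma~\ref{rules}, the realizable bounded Volterra kernels are closed under sums and bounded a.e.\ limits. Let $\mathcal O_+=\{(t,\tau):0<\tau<t<T\}$. Let $\mathcal O_-$ be the subset on which $(\tau,t)$ is absorbing; it is open. Approximating the positive and negative parts of $b$ by step functions, we reduce to kernels
\[
\pm\chi_{I'}(t)\chi_I(\tau)\varphi(x)\psi(\xi),
\]
where $\varphi,\psi\ge0$ are bounded and $I'\times I$ is a compact rectangle in $\mathcal O_\pm$.

Let $\eps>0$. By Lemma~\ref{sign} and continuity, each point of the rectangle has a neighbourhood on which a positive multiple of some $\rho_{x_0,\gamma}$ is within $\eps$ of $\pm1$. Partition the rectangle into finitely many rectangles subordinate to this cover. Apply Proposition~\ref{wire} to each of them, add the results, and let $\eps\to0$.
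\end{proof}

\subsection{The closure theorems}
We first describe the operators produced by feedbacks.

\begin{lemma}\label{youla}
The set $\{\cG_B:B\text{ a feedback}\}$ equals the affine space
\[
\mathfrak A=\{\cG_0+\cG_0\widehat\Gamma\cG_0:\ \Gamma\text{ a feedback}\}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf R_B$ be the feedback that sends $u$ to the restriction to $\omega_T$ of the trajectory in $\cG_B(0,u)$. Given $B$, two applications of \eqref{res} give $\cG_B=\cG_0+\cG_0\widehat\Gamma\cG_0$ with $\Gamma=B+B\mathsf R_BB$.

Conversely, let $\Gamma$ be given. By \eqref{res}, $\Id+\mathsf R_0\Gamma$ has the causal inverse $\Id-\mathsf R_{-\Gamma}\Gamma$. Put $B=\Gamma(\Id+\mathsf R_0\Gamma)^{-1}$. Let $y^0$ be the uncontrolled solution, and let $y$ be the solution with the additional source $\Gamma y^0$. Then $y=(\Id+\mathsf R_0\Gamma)y^0$ on $\omega_T$, so $By=\Gamma y^0$, as required.
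\end{proof}

Let $D=\Omega\setminus\omega$ and $\Y_D=H\times L^2((0,T)\times D)$, with inclusion $\iota:\Y_D\to\Y$. The \emph{exterior response} is $\cT_B=\iota^*\cG_B\iota$. An operator on $\Y_D$ is called causal if its block from the second component to the second component is causal.

\begin{lemma}\label{runge}
Let $0<t_*<T$. If $s<1$, then the subspaces
\[
\{\iota^*\cG_0(0,\varphi):\varphi\in L^\infty((t_*,T)\times\omega)\},\qquad\{\iota^*\cG_0^*(0,\psi):\psi\in L^\infty((0,t_*)\times\omega)\}
\]
are dense in $H\times L^2((t_*,T)\times D)$ and in $H\times L^2((0,t_*)\times D)$ respectively. If $s=1$, and either $\omega=\Omega$ or $\kappa$ is constant, then their first components are dense in $H$.
\end{lemma}

\begin{proof}
Integration by parts gives $\cG_0^*(z_T,g)=(z(0),z)$, where
\[
-z_t+Az+\int_t^T\kappa(\sigma,t,x)z(\sigma,x)\,d\sigma=g,\qquad z(T)=z_T .
\]
Time reversal turns this into an equation of the form \eqref{state}. So it suffices to treat the second subspace.

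Let $(y_0,f)\in H\times L^2((0,t_*)\times D)$ be orthogonal to it. The uncontrolled solution $y$ with these data vanishes on $(0,t_*)\times\omega$. So do $y_t$, $Ky$ and $f$, and hence $(-\Delta)^sy$. If $s<1$, Proposition~\ref{ucp} gives $y=0$ on $(0,t_*)$. Thus $y_0=0$ and $f=0$.

For $s=1$ we take $f=0$ and must show $y_0=0$. This is clear if $\omega=\Omega$. If $\kappa$ is constant, then $(y,\int_0^ty)$ is an orbit of an analytic semigroup on $H\times H$, whose generator is a bounded perturbation of $\operatorname{diag}(-A,0)$. Hence $y=0$ on $(0,\infty)\times\omega$. Its Laplace transform $(\sigma+\kappa/\sigma+A)^{-1}y_0$ vanishes in $\omega$ for large $\sigma$. By analytic continuation of the resolvent, every eigenprojection of $y_0$ vanishes in $\omega$. Eigenfunctions are analytic in the connected set $\Omega$, so $y_0=0$.
\end{proof}

\begin{theorem}[Closure of the solution operators]\label{main}
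Let the Assumption hold, and let $2<p\le\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] Every non-empty open interval in $(0,T)$ is absorbing.
\item[(b)] For every feedback $B$ and every $\eps>0$ there is $v\in C_c^\infty(\omega_T)$ with $\|\cG_v-\cG_B\|_{\cL(\X_p,\Y)}<\eps$. Equivalently, $\mathfrak C$ is the closure of the affine space $\mathfrak A$.
\end{itemize}
If $s<1$ and $|D|>0$, they are also equivalent to:
\begin{itemize}
\item[(c)] The norm closure of $\{\cT_v:v\in C_c^\infty(\omega_T)\}$ is the space of all compact causal operators on $\Y_D$.
\end{itemize}
With $p=2$, statement \textup{(b)} is false for every $\kappa$.
\end{theorem}

\begin{proof}
The two forms of (b) are equivalent by Lemma~\ref{youla}, since potentials are feedbacks.

\textbf{Step 1: (a) implies (b).} Let $\mathsf J_n$ be convolution with an approximate identity in $C_c^\infty(\{t>0\}\times\R^N)$, followed by restriction to $\omega_T$. The feedback $\mathsf J_nB\mathsf J_n$ is bounded from $L^1(\omega_T)$ to $L^\infty(\omega_T)$. It therefore has a bounded kernel, which vanishes for $\tau>t$ by causality. By Theorem~\ref{volterra} it is realizable. As $\mathsf J_nB\mathsf J_n\to B$ strongly, $B$ is realizable by Lemma~\ref{rules}(i).

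\textbf{Step 2: (b) implies (c).} Each $\cT_v$ is compact and causal, and both properties pass to norm limits. Conversely, $\iota$ is bounded into $\X_p$. Take in Lemma~\ref{youla} finite sums of operators $\Gamma=\varphi\otimes\psi$, each with $\psi$ supported before some time $t_*$ and $\varphi$ after it. By Lemma~\ref{runge}, the closure in (c) contains $\cT_0+\mathfrak N$, where $\mathfrak N$ is the closed linear span, over $t_*\in(0,T)$, of the compact operators
\[
H\times L^2((0,t_*)\times D)\to H\times L^2((t_*,T)\times D).
\]
It remains to show that each compact causal $\cT$ lies in $\mathfrak N$.

Divide $(0,T)$ into $n$ equal consecutive intervals $I_1,\dots,I_n$. Let $\Pi_j$ be the projection onto $\{0\}\times L^2(I_j\times D)$, and let $\Pi_0=\Pi_{n+1}$ be the projection onto $H\times\{0\}$. By causality, $\cT$ is the sum of the blocks $\Pi_i\cT\Pi_j$ with $1\le i\le n+1$, $0\le j\le n$ and $i\ge j$. The blocks with $i\ge j+2$ lie in $\mathfrak N$. By orthogonality, the sum of the others has norm at most
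\[
2\max_{1\le j\le n}\big(\|\Pi_j\cT\|+\|\cT\Pi_j\|\big),
\]
which tends to zero because $\cT$ is compact.

\textbf{Step 3: The obstruction.} Suppose that $I=(t_1,t_2)$ is not absorbing, and put $L=\chi_DK$. To treat $p=2$, put instead $L=K$ and $I=(0,T)$. In both cases $\widehat L\in\cL(\Y,\X_p)$, and the kernel of $K-L$ is nonpositive for times in $I$.

Let $f\ge0$ vanish for $t<t_1$, and let $\Lambda=\|v\|_\infty$. The trajectory in $\cG_{v+L}(0,f)$ vanishes before $t_1$ and satisfies
\begin{equation}\label{pos}
y(t)=\int_{t_1}^te^{-(t-\tau)(A+\Lambda)}\big[(v+\Lambda)y-(K-L)y+f\big](\tau)\,d\tau,\qquad t\in I .
\end{equation}
The Picard iterates starting from zero increase, so $y\ge0$ on $I\times\Omega$.

Let $I_-$ and $I_+$ be the first and second halves of $I$. Put $\psi=\chi_{I_-\times\omega}$, $\varphi=\chi_{I_+\times\omega}$ and $B=-\beta\,\varphi\otimes\psi$ with $\beta>0$. If $\cG_{v_n}\to\cG_B$, then $\cG_{v_n+L}\to\cG_{B+L}$ by Lemma~\ref{loop}. Hence the trajectory in $\cG_{B+L}(0,\psi)$ is nonnegative on $I\times\Omega$. This trajectory is
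\[
y^\psi-\beta(y^\psi,\psi)y^\varphi,
\]
where $y^\psi,y^\varphi$ are the trajectories in $\cG_L(0,\psi)$ and $\cG_L(0,\varphi)$. Since $(e^{-tA}\chi_\omega,\chi_\omega)>0$, the first iterate in \eqref{pos} gives $(y^\psi,\psi)>0$ and $(y^\varphi,\varphi)>0$. Pairing with $\varphi$ yields a contradiction for large $\beta$. Thus (b) implies (a), and (b) fails for $p=2$.

\textbf{Step 4: (c) implies (a).} Let $I$ be non-absorbing and $L=\chi_DK$. Consider the compact causal operator
\[
\cT=-(0,\chi_{I_+\times D})\otimes(0,\chi_{I_-\times D}).
\]
The operator $L$ involves only values in $D$, so \eqref{res} gives $\cT_{v+L}=\cT_v+\cT_v\widehat L\cT_{v+L}$. By causality $\cT\widehat L\cT=0$. If $\cT_{v_n}\to\cT$, it follows that
\[
\cT_{v_n+L}\to(\Id-\cT\widehat L)^{-1}\cT=\cT .
\]
This contradicts the positivity obtained from \eqref{pos}, because $|D|>0$.
\end{proof}

For the final state alone, a single absorbing interval is enough. Let $\mathcal E_B\in\cL(H)$ be the \emph{propagator}, which sends $y_0$ to the first component of $\cG_B(y_0,0)$.

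\begin{theorem}[Closure of the propagators]\label{prop}
Let the Assumption hold, and let $\mathfrak E$ be the norm closure of $\{\mathcal E_v:v\in C_c^\infty(\omega_T)\}$.
\begin{itemize}
\item[(i)] Let $(0,T)$ be absorbing, and suppose that $s<1$, or $\omega=\Omega$, or $\kappa$ is constant. Then $\mathfrak E$ is the space of all compact operators on $L^2(\Omega)$.
\item[(ii)] If $\omega=\Omega$ and $\kappa\le0$, then $\mathfrak E$ is the set of all positivity preserving compact operators on $L^2(\Omega)$.
\end{itemize}
For $\omega=\Omega$ these two cases cover every bounded kernel.
\end{theorem}

\begin{proof}
The elements of $\mathfrak E$ are compact by Lemma~\ref{stab}(i).

(i) Choose $0<t_1<t_2<T$ with $(t_1,t_2)$ absorbing. Let $B=\sum_j\varphi_j\otimes\psi_j$ be a finite sum, with bounded $\psi_j$ supported in $(0,t_1)\times\omega$ and bounded $\varphi_j$ supported in $(t_2,T)\times\omega$. By Theorem~\ref{volterra}, $\mathcal E_B\in\mathfrak E$. Since $B\mathsf R_BB=0$, we have
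\[
\cG_B=\cG_0+\sum_j\cG_0(0,\varphi_j)\otimes\cG_0^*(0,\psi_j).
\]
By Lemma~\ref{runge}, $\mathcal E_B-\mathcal E_0$ can approximate any operator of finite rank. As $\mathcal E_0$ is compact, (i) follows.

(ii) The iteration \eqref{pos}, with $L=0$, $t_1=0$ and the additional term $e^{-t(A+\Lambda)}y_0$, shows that each $\mathcal E_v$ preserves positivity. Conversely, let $P$ have a bounded nonnegative kernel $\mathsf p(x,\xi)$. For $h<T/2$, let $B_h$ have the kernel
\[
h^{-2}\chi_{(T-h,T)}(t)\,\mathsf p(x,\xi)\,\chi_{(0,h)}(\tau).
\]
By Theorem~\ref{volterra}, $\mathcal E_{-\Lambda+B_h}\in\mathfrak E$ for each constant $\Lambda>0$. For fixed $\Lambda$, Duhamel's formula gives
\[
\mathcal E_{-\Lambda+B_h}=\mathcal E_{-\Lambda}+F_hPF_h+O(h),\qquad F_h=\frac1h\int_0^he^{-tA}\,dt .
\]
The self-adjoint operators $F_h$ tend strongly to $\Id$, and $P$ is compact. Hence $\mathcal E_{-\Lambda}+P\in\mathfrak E$. For $v=-\Lambda$ and $f=0$ we have
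\[
\|y(t)\|_H\le e^{-\Lambda t}\|y_0\|_H+\Lambda^{-1}T\|\kappa\|_\infty\sup_\tau\|y(\tau)\|_H,
\]
so $\|\mathcal E_{-\Lambda}\|\to0$ as $\Lambda\to\infty$. Thus $P\in\mathfrak E$. Finally, every positivity preserving compact operator is a norm limit of such operators $P$: compose it on both sides with the averaging operators of finer and finer finite partitions of $\Omega$.
\end{proof}

\begin{remark}[Optimal control]
Assume the hypotheses of Theorem~\ref{prop}(i) and $f=0$. Then one control steers any finite linearly independent family of initial states arbitrarily close to any prescribed targets. In particular, for $y_0\ne0$ and any $y^d\in L^2(\Omega)$, the infimum in \eqref{cost} tends to zero as $\alpha\to0$, $m\to-\infty$ and $M\to\infty$.

If every interval is absorbing, then each continuous convex functional $\mathcal F$ on $\cL(\X_p,\Y)$, $p>2$, satisfies
\[
\inf_{v\in L^\infty(\omega_T)}\mathcal F(\cG_v)=\inf_{\Gamma\text{ a feedback}}\mathcal F(\cG_0+\cG_0\widehat\Gamma\cG_0).
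\]
For instance, the unconstrained bilinear problem of minimizing a worst-case tracking error over a bounded set of data has the same value as a convex problem.
\end{remark}

\begin{remark}[The maximum principle]
The lemma in \cite[Subsection~3.2]{GM} asserts that positivity is preserved when $\kappa\ge0$. This sign has to be reversed. Indeed, let $\kappa$ be a positive constant, let $v=f=0$, and let $y_0\ge0$ be a first eigenfunction of $A$, with eigenvalue $\lambda_1$. Then $y=a(t)y_0$ with $a''+\lambda_1a'+\kappa a=0$, and $a$ changes sign in $(0,T)$ once $\kappa>\lambda_1^2/4+\pi^2/T^2$. No result of \cite{GM} is used above.
\end{remark}

\begin{remark}[Limitations]
By Lemma~\ref{stab}(ii), a fixed box $U$ produces a compact set of solution operators. The size of the controls must therefore be unrestricted in our theorems, and we give no estimate of it. We do not treat $s=1$ with $N=1$ or with disconnected $\omega$.
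\end{remark}

\end{document}
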